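# On the First-Order Expressibility of Expansion and Contraction of DL-Lite Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a model-based semantics, expanding or contracting a knowledge base yields a set of interpretations, which must then be axiomatised. Zheleznyakov, Kharlamov, Nutt, and Calvanese asked, for eight such semantics, whether DL-Lite suffices for this. They gave negative answers in 26 of 32 cases and left open the other six, as well as the question of which stronger logic would do. We determine, for each of their semantics and tasks and for four dialects of DL-Lite, whether results are always expressible in first-order logic, whether auxiliary predicates are needed, or whether even these do not help. We work over a countably infinite domain and count an infinite set of atoms as $\aleph_0$. The two semantics that count atoms always have first-order results. The two that compare sets of atoms have $\textit{DL-Lite}_{core}$ expansions that no first-order sentence captures, even with auxiliary predicates. The four symbol-based semantics are first-order on $\textit{DL-Lite}_{core}$, but not once functionality or role inclusions are allowed. We also settle the six open cases negatively, and show that under our counting convention exactly one of the 32 cases is expressible in DL-Lite.

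## 1. Introduction

A knowledge base (KB) that is in use has to absorb new information and give up information found to be wrong. These operations are called *expansion* and *contraction*. Model-based approaches (MBAs) define them by selecting, among the interpretations that comply with the change, those closest to the old models. To store the outcome, one needs a logic in which it can be written down.

Zheleznyakov et al. [1] arranged the MBAs along three dimensions:

1. distances are minimised locally ($\mathbb L$), for each old model, or globally ($\mathbb G$);
2. they record changed atoms ($a$) or changed symbols ($s$);
3. they are compared by inclusion ($\subseteq$) or by cardinality ($\#$).

With expansion and contraction at the TBox and ABox levels, this gives 32 cases. The main result of [1] (Theorems 4.4, 4.5, 4.7, and 4.8) states that DL-Lite cannot express the outcome in 26 of them. ABox evolution under $\mathbb G^a_\#$, $\mathbb G^s_\subseteq$, and $\mathbb G^s_\#$ remained open. The proofs exhibit a disjunction, so they do not tell whether a more expressive Description Logic (DL) would suffice. Finding such a logic is posed in [1] as a further problem.

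We make the following contributions.

- We classify all eight semantics with respect to first-order logic, with and without auxiliary predicates (Table 1, Theorem 5.12). Each entry of the table is exact.
- We deduce that no fragment of first-order logic captures the expansions of $\textit{DL-Lite}_{core}$ KBs under $\mathbb L^a_\subseteq$ or $\mathbb G^a_\subseteq$. This rules out $\mathcal{SROIQ}$ [16], the logic underlying OWL 2.
- We show that first-order logic itself is closed under $\mathbb L^a_\#$ and $\mathbb G^a_\#$, when infinite distances count as $\aleph_0$ (Theorem 5.1).
- We prove inexpressibility in DL-Lite for 31 of the 32 cases, including the six open ones, always with $\textit{DL-Lite}_{core}$ input (Theorem 4.2). Under the same counting convention the remaining case, TBox expansion under $\mathbb L^a_\#$, is expressible. This corrects one entry of [1] (Proposition 4.1).

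| Semantics | Input dialect | Expansion (ABox, TBox, or KB) | ABox contraction | TBox or KB contraction |
|---|---|---|---|---|
| $\mathbb L^a_\#,\ \mathbb G^a_\#$ | any | FO | FO | FO |
| $\mathbb L^a_\subseteq$ | any | neither | neither | FO |
| $\mathbb G^a_\subseteq$ | core, $\mathcal R$ | neither | FO | FO |
| $\mathbb G^a_\subseteq$ | $\mathcal F$, $\mathcal{FR}$ | neither | neither | FO |
| $\mathbb L^s_\subseteq,\ \mathbb L^s_\#,\ \mathbb G^s_\subseteq,\ \mathbb G^s_\#$ | core | FO | FO | FO |
| $\mathbb L^s_\subseteq,\ \mathbb L^s_\#$ | $\mathcal R$, $\mathcal F$, $\mathcal{FR}$ | neither | neither | PFO |
| $\mathbb G^s_\subseteq,\ \mathbb G^s_\#$ | $\mathcal R$, $\mathcal F$, $\mathcal{FR}$ | PFO | PFO | PFO |

*Table 1. FO: every result is first-order expressible. PFO: every result is first-order expressible with auxiliary predicates, and some result needs them. Neither: some result is not expressible even with them.*

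**Structure of the Paper.** Sections 2 and 3 fix the logics and the evolution operators. Section 4 treats expressibility in DL-Lite, and Section 5 proves the classification. Section 6 compares our results with earlier ones, and Section 7 lists open questions.

## 2. Preliminaries

A *role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or $\exists R$ for a role $R$. A KB $\mathcal K=\mathcal T\cup\mathcal A$ consists of a finite TBox $\mathcal T$ and a finite ABox $\mathcal A$. The ABox contains *membership assertions* $B(a)$, with $B$ basic, and $P(a,b)$. The dialects of DL-Lite [1, 2] differ in their TBoxes.

- $\textit{DL-Lite}_{core}$ has inclusions $B_1\sqsubseteq B_2$ and $B_1\sqsubseteq\neg B_2$ between basic concepts.
- $\textit{DL-Lite}_{\mathcal F}$ adds functionality assertions $(\mathsf{funct}\ R)$.
- $\textit{DL-Lite}_{\mathcal R}$ instead adds role inclusions $R_1\sqsubseteq R_2$.
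- $\textit{DL-Lite}_{\mathcal{FR}}$ adds both, provided that no role name occurs both in a functionality assertion and on the right of a role inclusion.

We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions of $\mathcal T$ and their inverses.

Interpretations are over a finite signature $\Sigma$ of concept and role names. In counterexamples, $\Sigma$ consists of the names displayed. As in [1], the domain is a fixed countably infinite set $\Delta$, and constants are elements of $\Delta$ that denote themselves. We identify an interpretation with its set of true atoms, reading $P^-(x,y)$ as $P(y,x)$. An atom is *over* $F\subseteq\Delta$ if all its arguments are in $F$. Symmetric difference is written $\ominus$. A TBox assertion holds in a disjoint union of interpretations iff it holds in each of them.

A *sentence* is a first-order sentence, possibly with equality and constants. We regard KBs as sentences. A set $\mathcal M$ of interpretations is *FO-expressible* if $\mathcal M=\mathit{Mod}(\psi)$ for a sentence $\psi$ over $\Sigma$. It is *projectively* FO-expressible, or *PFO-expressible*, if it consists of the $\Sigma$-reducts of the models of a sentence that may use further predicates. Both notions are preserved by finite unions.

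**Lemma 2.1.** *Let $\Gamma$ be a set of sentences that together use finitely many predicates and constants.*

*(a) If every finite subset of $\Gamma$ has a model on $\Delta$, then so does $\Gamma$.*

*(b) Suppose $\Gamma$ is over $\Sigma$, every finite subset of $\Gamma$ has a model in $\mathcal M$, and $\Gamma$ has no model in $\mathcal M$. Then $\mathcal M$ is not PFO-expressible, and its complement is not FO-expressible.*

*Proof.* (a) Add sentences saying that the constants are distinct and the domain is infinite. Compactness and the Löwenheim–Skolem theorem give a countably infinite model. Transport it to $\Delta$ by a bijection that sends the value of each constant to that constant.

(b) If $\psi$ expressed $\mathcal M$ projectively, then (a), applied to $\Gamma\cup\{\psi\}$, would give a model of $\Gamma$ in $\mathcal M$. The last claim follows because FO-expressible sets are closed under complement. ∎

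We also use a classical elimination theorem.

**Theorem 2.2** (Behmann [8]). *Every second-order formula in which all predicates, free or quantified, are unary is equivalent to a first-order formula in the same free predicates. Equality and constants are allowed.*

## 3. Knowledge Expansion and Contraction Framework

We recall the operators of [1]. There are four distances between interpretations $\mathcal I$ and $\mathcal J$: the set $\mathcal I\ominus\mathcal J$, the set
$$\mathit{sym}(\mathcal I,\mathcal J)=\{X\in\Sigma\mid X^{\mathcal I}\ne X^{\mathcal J}\},$$
and the cardinalities of these two sets. Sets are ordered by inclusion. We take $|\mathcal I\ominus\mathcal J|$ literally, as a cardinal in $\mathbb N\cup\{\aleph_0\}$.

Let $\tau$ be a sentence, called the *target*. A *pair* $(\mathcal I,\mathcal J)$ consists of a model $\mathcal I$ of $\mathcal K$ and a model $\mathcal J$ of $\tau$. It is *locally minimal* if no pair $(\mathcal I,\mathcal J')$ has strictly smaller distance. It is *globally minimal* if no pair at all has strictly smaller distance. Globally minimal pairs are locally minimal.

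For each of the eight semantics, $\mathit{Min}(\mathcal K,\tau)$ denotes the set of second components of minimal pairs. The *result* of evolving $\mathcal K=\mathcal T\cup\mathcal A$ by a KB $\mathcal N$ is as follows.

| | Expansion | Contraction |
|---|---|---|
| KB evolution | $\mathit{Min}(\mathcal K,\mathcal N)$ | $\mathit{Mod}(\mathcal K)\cup\bigcup_{\varphi\in\mathcal N}\mathit{Min}(\mathcal K,\neg\varphi)$ |
| ABox evolution | $\mathit{Min}(\mathcal K,\mathcal T\wedge\mathcal N)$ | $\mathit{Mod}(\mathcal K)\cup\bigcup_{\varphi\in\mathcal N}\mathit{Min}(\mathcal K,\mathcal T\wedge\neg\varphi)$ |

In ABox evolution, $\mathcal N$ is an ABox. *TBox evolution* is KB evolution in which $\mathcal N$ is a TBox. An instance belongs to a dialect if both $\mathcal K$ and $\mathcal N$ do.

To show that a result is FO- or PFO-expressible, it suffices to do so for the sets $\mathit{Min}(\mathcal K,\tau)$ involved. Our counterexamples meet the side conditions of [1]: the initial KBs and the targets of expansions are coherent, meaning that they force no name to be empty, and no tautology is contracted.

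## 4. Inexpressibility of Model-based Approaches in DL-Lite

We begin with the one expressible case.

**Proposition 4.1.** *Let $\mathcal K$ be a $\textit{DL-Lite}_{\mathcal{FR}}$ KB and $\mathcal N$ a $\textit{DL-Lite}_{\mathcal{FR}}$ TBox. The expansion of $\mathcal K$ by $\mathcal N$ under $\mathbb L^a_\#$ is $\mathit{Mod}(\mathcal K)$ if $\mathcal K\models\mathcal N$, and $\mathit{Mod}(\mathcal N)$ otherwise.*

*Proof.* If $\mathcal K\models\mathcal N$, each model of $\mathcal K$ is its own unique nearest model of $\mathcal N$.

Otherwise, some model of $\mathcal K$ violates an assertion $\alpha\in\mathcal N$. Let $\mathcal I$ be a disjoint union of infinitely many copies of this model, one of which keeps the constants of $\mathcal K$ in place. Then $\mathcal I\models\mathcal K$. Changing finitely many atoms leaves some copy untouched, and that copy still violates $\alpha$. So all models of $\mathcal N$ are at distance $\aleph_0$ from $\mathcal I$, and all of them are nearest. ∎

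Theorem 4.4 of [1] lists this case as inexpressible. Its proof assumes that an additional change increases the number of changes, which fails when that number is infinite. General KB expansion under $\mathbb L^a_\#$ does remain inexpressible. This follows from the next theorem, since ABox expansion by $\mathcal N$ is KB expansion by $\mathcal T\cup\mathcal N$.

**Theorem 4.2.** *Consider TBox or ABox expansion or contraction under any of the eight semantics, other than TBox expansion under $\mathbb L^a_\#$. There is a $\textit{DL-Lite}_{core}$ instance with $|\mathcal N|=1$ whose result is not the set of models of a $\textit{DL-Lite}_{\mathcal{FR}}$ KB, even if that KB may contain negated membership assertions.*

*Proof.* Let $\mathcal M$ be the result. In each case we give $\mathcal J^*\notin\mathcal M$ such that every assertion false in $\mathcal J^*$ is false in some member of $\mathcal M$. A KB true throughout $\mathcal M$ is then true in $\mathcal J^*$.

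*TBox expansion.* Let $\mathcal K=\{A(a),B(a)\}$ and $\mathcal N=\{A\sqsubseteq\neg B\}$. No pair has distance zero, so $\{A(a)\}$ and $\{B(a)\}$ are in $\mathcal M$.

Let $\mathcal J^*=\emptyset$, and let $\mathcal I\models\mathcal K$. The set $\mathcal I\ominus\mathcal J^*$ has at least two atoms and properly contains $\mathcal I\ominus\{A(a)\}$. It also involves both symbols, although emptying one suffices. Hence $\mathcal J^*\notin\mathcal M$ under the seven semantics in question. Only positive membership assertions are false in $\mathcal J^*$, and none of them holds in both $\{A(a)\}$ and $\{B(a)\}$.

*TBox contraction.* Let $\mathcal K=\{A\sqsubseteq B,\ A\sqsubseteq C\}$ and $\mathcal N=\{A\sqsubseteq B\}$. Then $\mathcal M$ contains the models $\emptyset$, $\{B(a)\}$, and $\{A(a),B(a),C(a)\}$ of $\mathcal K$. It also contains $\{A(a)\}$, which is one atom away from $\emptyset$.

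The interpretation $\mathcal J^*=\{A(a),B(a)\}$ satisfies $\mathcal N$ but not $\mathcal K$, so $\mathcal J^*\notin\mathcal M$. Positive membership assertions fail in $\emptyset$. Assertions with a negation that fail in $\mathcal J^*$ also fail in $\{A(a),B(a),C(a)\}$. The other assertions false in $\mathcal J^*$ are $A\sqsubseteq C$ and $B\sqsubseteq C$, which fail in $\{A(a)\}$ and $\{B(a)\}$, respectively.

*ABox contraction.* Let $\mathcal K=\{A\sqsubseteq B,\ A(a)\}$ and $\mathcal N=\{B(a)\}$. Every pair differs on $A(a)$ and $B(a)$, so pairs that differ only there are globally minimal for all four distances. Thus $\mathcal M$ contains $\emptyset$ and $\{B(b)\}$, as well as the model $\{A(a),B(a)\}$ of $\mathcal K$.

The interpretation $\mathcal J^*=\{B(a)\}$ satisfies $\mathcal N$ but not $\mathcal K$. The three members just listed refute, in this order, the positive membership assertions, the TBox assertions, and the negated membership assertions that are false in $\mathcal J^*$.

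*ABox expansion, atom-based semantics.* Let $\mathcal K=\{C\sqsubseteq\neg\exists P,\ C(a)\}$ and $\mathcal N=\{\exists P(a)\}$. Every pair differs on $C(a)$ and on some atom $P(a,x)$. Conversely, two such changes turn any model of $\mathcal K$ into a model of the target. So $a$ has exactly one $P$-successor throughout $\mathcal M$, and $\mathcal M$ contains
$$\{P(a,b)\},\qquad\{P(a,c)\},\qquad\{P(a,a),P(d,b),P(d,c)\}.$$
Let $\mathcal J^*=\{P(a,b),P(a,c)\}$. A positive or negated membership assertion false in $\mathcal J^*$ fails in one of the first two members. A TBox assertion false in $\mathcal J^*$ fails in the third, which has a copy of $\mathcal J^*$ as a component.

*ABox expansion, symbol-based semantics.* Let $\mathcal K=\{C\sqsubseteq\neg\exists P,\ \exists P^-\sqsubseteq B,\ \exists P(a)\}$ and $\mathcal N=\{C(a)\}$. Every pair differs on $C$ and $P$, and it always suffices to empty $P$ and add $C(a)$. So minimal pairs agree on $B$, which is nonempty in all models of $\mathcal K$.

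Hence $\mathcal J^*=\{C(a)\}\notin\mathcal M$, whereas $\{C(a),B(b)\}$ and $\{C(a),B(c)\}$ are in $\mathcal M$. Every assertion false in $\mathcal J^*$ fails in one of these two. ∎

## 5. First-Order Expressibility of Model-based Approaches

### 5.1. Counting Atoms

A bounded number of changes can be described in first-order logic. A *pattern* $e(\bar y)$ is a finite list of atoms whose arguments are pairwise distinct fresh variables. For a sentence $\theta$, let $\theta^e(\bar y)$ arise by replacing each subformula $X(\bar t)$, $X\in\Sigma$, with
$$X(\bar t)\ \oplus\bigvee_{X(\bar u)\in e}\bar t=\bar u,$$
where $\oplus$ is exclusive or. Then $\mathcal J\models\theta^e(\bar d)$ iff $\mathcal J\ominus e(\bar d)\models\theta$, where $e(\bar d)$ is read as a set.

Up to renaming, there are finitely many patterns of length at most $k$. Let $\mathit{near}_k(\theta)$ be the disjunction of the corresponding sentences $\exists\bar y\,\theta^e$. It says that a model of $\theta$ can be reached by changing at most $k$ atoms. Let $\mathit{near}_{-1}(\theta)$ be false.

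**Theorem 5.1.** *For arbitrary sentences $\mathcal K$ and $\tau$, the set $\mathit{Min}(\mathcal K,\tau)$ is FO-expressible under $\mathbb G^a_\#$ and under $\mathbb L^a_\#$.*

*Proof.* We may assume that both sentences have models. Under $\mathbb G^a_\#$, if the least distance of a pair is a finite number $k$, then $\tau\wedge\mathit{near}_k(\mathcal K)$ defines the set. Otherwise all pairs are minimal, and $\tau$ defines it.

Under $\mathbb L^a_\#$, suppose first that $\mathcal K\models\mathit{near}_k(\tau)$ for some $k$. Then every locally minimal pair has distance at most $k$, and the set is defined by
$$\tau\wedge\bigvee_{j=0}^{k}\mathit{near}_j\bigl(\mathcal K\wedge\neg\mathit{near}_{j-1}(\tau)\bigr).$$
Indeed, the $j$-th disjunct says that within distance $j$ there is a model of $\mathcal K$ that has no model of $\tau$ at distance less than $j$.

If there is no such $k$, every finite subset of $\{\mathcal K\}\cup\{\neg\mathit{near}_k(\tau)\mid k\ge0\}$ has a model. By Lemma 2.1(a), some model of $\mathcal K$ is at distance $\aleph_0$ from all models of $\tau$. All of them are then nearest, and $\tau$ defines the set. ∎

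### 5.2. Comparing Sets of Atoms

Under set inclusion, minimal changes can be arbitrarily long. For a global semantics this takes some care, since the old model may be chosen so as to cut a change short. We prevent this by letting two paths run through the same elements. One belongs to the old model, the other to the new one, and each forces the other to be part of the change.

**Theorem 5.2.** *Each of the following has an instance whose result is not PFO-expressible:*

1. *ABox expansion in $\textit{DL-Lite}_{core}$ under $\mathbb L^a_\subseteq$ and $\mathbb G^a_\subseteq$;*
2. *TBox expansion in $\textit{DL-Lite}_{core}$ under $\mathbb L^a_\subseteq$ and $\mathbb G^a_\subseteq$;*
3. *ABox contraction in $\textit{DL-Lite}_{core}$ under $\mathbb L^a_\subseteq$;*
4. *ABox contraction in $\textit{DL-Lite}_{\mathcal F}$ under $\mathbb G^a_\subseteq$.*

*Proof.* Let
$$\mathcal T_1=\{\exists P^-\sqsubseteq\exists P,\quad\exists Q^-\sqsubseteq\exists Q,\quad\exists P\sqsubseteq\neg\exists Q,\quad B\sqsubseteq\neg\exists Q\}.$$
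For each case we give an instance and two sets of atoms $G_0$, $G_1$.

1. $\mathcal K=\mathcal T_1\cup\{\exists P(a),B(b)\}$ and $\mathcal N=\{\exists Q(a)\}$, with $G_0=G_1=\emptyset$.
2. $\mathcal K=\mathcal T_1\cup\{A\sqsubseteq\exists P,\ A(a),\ B(b)\}$ and $\mathcal N=\mathcal T_1\cup\{A\sqsubseteq\exists Q\}$, with $G_0=G_1=\{A(a)\}$.
3. $\mathcal K=\mathcal T_1\cup\{A\sqsubseteq\exists H,\ \exists H^-\sqsubseteq\exists Q,\ A(c),\ H(c,c),\ \exists P(a),\ B(b)\}$ and $\mathcal N=\{H(c,c)\}$, with $G_0=\{A(c),H(c,c),Q(c,c)\}$ and $G_1=\{A(c),H(c,a),Q(c,c)\}$.
4. As in Case 3, with $(\mathsf{funct}\ H)$ added to $\mathcal K$.

Let $\tau$ be the target and $\mathcal M$ the result. Both $\mathcal K$ and $\tau$ entail $\mathcal T_1$. For $n\ge1$, take distinct elements $d_0=a,d_1,\dots,d_n=b$ other than $c$, and put $d_{n+1}=b$. Define
$$\mathcal I_n=G_0\cup\{B(b)\}\cup\{P(d_i,d_{i+1})\mid 0\le i\le n\},$$
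$$\mathcal J_n=G_1\cup\{Q(d_i,d_{i+1})\mid 0\le i\le n\}.$$
Then $\mathcal I_n\models\mathcal K$ and $\mathcal J_n\models\tau$. Let $D_n=\mathcal I_n\ominus\mathcal J_n$.

*Step 1: $\mathcal J_n\in\mathcal M$.* Let $(\mathcal I,\mathcal J)$ be a pair with $D=\mathcal I\ominus\mathcal J\subseteq D_n$. In Case 3, where only local minimality is claimed, assume $\mathcal I=\mathcal I_n$. We show that $D=D_n$.

Clearly $\mathcal I\models\exists P(a)$. We claim that $\mathcal J\models\exists Q(a)$ and $G_0\ominus G_1\subseteq D$. In Case 1 this is immediate. In Case 2 it holds because $A(a)\notin D_n$, so that $A(a)\in\mathcal J$.

In Cases 3 and 4, we have $H(c,c)\in D$ and $A(c)\in\mathcal J$. So $H(c,y)\in\mathcal J$ for some $y\ne c$. This atom is not in $\mathcal I$, because $\mathcal I=\mathcal I_n$ or by functionality. Hence it lies in $D\subseteq D_n$, which gives $y=a$ and $\mathcal J\models\exists Q(a)$.

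Now suppose that $\mathcal I\models\exists P(d_i)$ and $\mathcal J\models\exists Q(d_i)$, where $i\le n$. By disjointness, $d_i$ has no $P$-successor in $\mathcal J$ and no $Q$-successor in $\mathcal I$. So its outgoing $P$-edges in $\mathcal I$ and its outgoing $Q$-edges in $\mathcal J$ lie in $D$. They can only be $P(d_i,d_{i+1})$ and $Q(d_i,d_{i+1})$. By $\mathcal T_1$, the assumption carries over to $d_{i+1}$.

By induction, $D$ contains both paths and $\mathcal J\models\exists Q(b)$. The latter gives $B(b)\in D$. Thus $D=D_n$.

*Step 2: the limit is not in $\mathcal M$.* Let $\Gamma$ say that the atoms with symbols other than $Q$ are exactly those of $G_1$ with such symbols, and, for each $m$, that there is no $Q$-walk of length $m$ from $a$ to $b$. Each finite subset of $\Gamma$ holds in $\mathcal J_n$ for large $n$.

Suppose $\mathcal J\in\mathcal M$ satisfies $\Gamma$. As $B(b)\notin\mathcal J$, it is not a model of $\mathcal K$. So there is a locally minimal pair $(\mathcal I,\mathcal J)$. In every case, $\tau$ and $\Gamma$ imply $\exists Q(a)$.

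Let $U$ be the set of elements reachable from $a$ along $Q^{\mathcal J}$, including $a$. Then $b\notin U$. Obtain $\mathcal J'$ from $\mathcal J$ by adding $B(b)$ and setting
$$Q^{\mathcal J'}=Q^{\mathcal I}\cup\{(u,v)\in Q^{\mathcal J}\mid u\in U\}.$$
The domain of this relation contains its range, and it contains $a$. It does not contain $b$, since $b\notin U$ and $B(b)\in\mathcal I$. As $P$ is empty in $\mathcal J'$, we get $\mathcal J'\models\tau$.

All $Q$-atoms of $\mathcal I\ominus\mathcal J'$ lie in $\mathcal J\setminus\mathcal I$, and $B(b)$ has been restored. So $\mathcal I\ominus\mathcal J'\subsetneq\mathcal I\ominus\mathcal J$, contradicting minimality. Lemma 2.1(b) completes the proof. ∎

The remaining contractions are first-order. We prepare the proof with three lemmas. A *star at* $x$ is a possibly infinite set of atoms that all contain $x$.

**Lemma 5.3.** *Let $\varphi$ be a $\textit{DL-Lite}_{\mathcal{FR}}$ assertion that is false in $\mathcal J$. There are $x\in\Delta$ and a star $V\subseteq\mathcal J$ at $x$, with $|V|\le2$, such that $\varphi$ is false in every $\mathcal J'\supseteq V$ whose atoms containing $x$ all belong to $\mathcal J$. In particular, for every $\mathcal I$ there is a star $D\subseteq\mathcal I\ominus\mathcal J$ with $\mathcal I\ominus D\not\models\varphi$.*

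*Proof.* For $B(a)$ and $P(a,b)$, take $x=a$ and $V=\emptyset$. Otherwise, let $x$ be an element at which $\varphi$ is violated, and let $V$ consist of

- an atom witnessing $B_1(x)$, if $\varphi$ is $B_1\sqsubseteq B_2$;
- atoms witnessing $B_1(x)$ and $B_2(x)$, if $\varphi$ is $B_1\sqsubseteq\neg B_2$;
- two $R$-edges leaving $x$, if $\varphi$ is $(\mathsf{funct}\ R)$;
- an $R_1$-edge leaving $x$ that is not an $R_2$-edge, if $\varphi$ is $R_1\sqsubseteq R_2$.

For the last claim, let $D$ consist of the atoms of $\mathcal I\ominus\mathcal J$ that contain $x$. ∎

**Lemma 5.4.** *Consider a property of $\mathcal J$ and $x$ that is built, with Boolean connectives and quantifiers over stars $D,E,\dots$ at $x$, from statements of the following forms: $D\subseteq E$; $D=\emptyset$; $D$ uses only symbols from a given set; and $\mathcal J\ominus D\models\alpha$, for a $\textit{DL-Lite}_{\mathcal{FR}}$ assertion $\alpha$. This property is defined by a first-order formula with free variable $x$.*

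*Proof.* Encode $D$ by unary predicates: $Z_R=\{y\mid R(x,y)\in D\}$ for each role $R$, and $Z_A=\{y\mid A(y)\in D\}$ for each concept name $A$. The codes are exactly the tuples that satisfy $Z_A\subseteq\{x\}$ and $Z_P(x)\leftrightarrow Z_{P^-}(x)$. Statements of the first three forms are first-order in the codes.

In $\mathcal J\ominus D$, a concept name $A$ is defined by $A(y)\oplus Z_A(y)$. The $R$-successors of $x$ are defined by $O_R(y):=R(x,y)\oplus Z_R(y)$. The $R$-successors of an element $y\ne x$ are its $R$-successors in $\mathcal J$ other than $x$, together with $x$ if $O_{R^-}(y)$ holds.

Consequently, $\mathcal J\ominus D\models\alpha$ can be written with equality, constants, $x$, the codes, and the following properties of an element $y$ in $\mathcal J$:

- $A(y)$, $R(x,y)$, and $R(c,y)$ for constants $c$ of $\alpha$;
- $y$ has at least one, or at least two, $R$-successors other than $x$;
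- $y$ has an $R_1$-successor other than $x$ that is not an $R_2$-successor.

These properties are first-order and do not depend on the codes. Treat them as unary predicates and $x$ as a constant. Then eliminate the quantifiers over codes by Theorem 2.2, and substitute the properties back. ∎

The third lemma is a form of the usual unravelling of DL-Lite models (cf. [2]). Let $\mathcal I\models\mathcal T$ and let $F\subseteq\Delta$ be finite. A *demand* $(u,R)$ consists of $u\in F$ and a role $R$ with $\mathcal I\models\exists R(u)$. It is *open* if $u$ has no $R$-successor in $F$.

**Lemma 5.5.** *Let $\mathcal T$ be a $\textit{DL-Lite}_{\mathcal{FR}}$ TBox. Let $\Omega$ be a set of demands that contains all open ones, and in which every $(u,R)$ with $(\mathsf{funct}\ R)\in\mathcal T$ is open. There is a model $\mathcal I'$ of $\mathcal T$ such that:*

*(a) $\mathcal I'$ and $\mathcal I$ have the same atoms over $F$, and each $u\in F$ is in the same basic concepts in both;*

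*(b) the edges of $\mathcal I'$ between $F$ and its complement are exactly the atoms $R'(u,v_{u,R})$ with $(u,R)\in\Omega$ and $R\sqsubseteq^*R'$, for distinct elements $v_{u,R}\notin F$.*

*Proof.* Start with the atoms of $\mathcal I$ over $F$, and call each $u\in F$ its own *original*. To *serve* $(u,R)$, choose in $\mathcal I$ an $R$-successor $w$ of the original of $u$. Take an unused element $v\notin F$, let $w$ be its original, and give it the concept names of $w$. Add $R'(u,v)$ whenever $R\sqsubseteq^*R'$. Finally, schedule $(v,R'')$ for each role $R''\ne R^-$ with $\mathcal I\models\exists R''(w)$. Serve $\Omega$ and everything scheduled, breadth first.

Mapping elements to their originals is a homomorphism into $\mathcal I$, and every required successor is eventually supplied. So each used element has exactly the basic concepts of its original. Unused elements have none. Hence the concept inclusions hold. The role inclusions hold by construction.

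Let $(\mathsf{funct}\ R)\in\mathcal T$. By the restriction on $\textit{DL-Lite}_{\mathcal{FR}}$, neither $R$ nor $R^-$ has a proper subrole under $\sqsubseteq^*$. So an element $u$ gets an $R$-edge to a child only when $(u,R)$ is served, which happens at most once. For $u\in F$, it happens only if $u$ has no $R$-successor in $F$. For $u\notin F$, it happens only if $u$ has no $R$-edge to its parent. Thus $R$ is functional. ∎

**Theorem 5.6.** *The result is always FO-expressible for*

1. *KB contraction in $\textit{DL-Lite}_{\mathcal{FR}}$ under $\mathbb L^a_\subseteq$;*
2. *KB contraction in $\textit{DL-Lite}_{\mathcal{FR}}$ under $\mathbb G^a_\subseteq$;*
3. *ABox contraction in $\textit{DL-Lite}_{\mathcal R}$ under $\mathbb G^a_\subseteq$.*

*Proof.* Fix $\varphi\in\mathcal N$, and let $\mathsf C$ be the set of constants of $\mathcal K$ and $\varphi$.

*Case 1.* By Lemma 5.3, the difference of a locally minimal pair is a star. So $\mathcal J\in\mathit{Min}(\mathcal K,\neg\varphi)$ iff $\mathcal J\not\models\varphi$ and there are $x$ and a star $D$ at $x$ such that
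$$\mathcal J\ominus D\models\mathcal K,\qquad\text{and}\qquad\mathcal J\ominus E\models\varphi\ \text{ for all nonempty }E\subseteq D.$$
Here the interpretations $\mathcal J\ominus E$ are exactly those strictly closer to $\mathcal J\ominus D$ than $\mathcal J$ is. By Lemma 5.4, the condition is first-order.

*A reduction for Cases 2 and 3.* It suffices to find a finite bound on the size of the differences of globally minimal pairs. Indeed, the family of these differences is invariant under the permutations of $\Delta$ that fix $\mathsf C$ pointwise. Given a bound, it consists of finitely many orbits. Each orbit is described by a pattern $e(\bar y)$ and a conjunction $\eta(\bar y)$ that fixes all equalities and inequalities among $\bar y$ and $\mathsf C$. Then $\mathit{Min}(\mathcal K,\tau)$ is defined by
$$\tau\wedge\bigvee_{(e,\eta)}\exists\bar y\,(\eta\wedge\mathcal K^e).$$
To get the bound, we start from any pair $(\mathcal I,\mathcal J)$. We construct a pair whose difference is contained in $\mathcal I\ominus\mathcal J$ and consists of atoms over a set $F$ with $|F|\le|\mathsf C|+2|\Sigma|+3$.

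*Case 2.* Take $x$ and $V$ from Lemma 5.3. Let $F$ consist of $\mathsf C$, $x$, the elements occurring in $V$, and one $R$-successor of $x$ in $\mathcal I$ for each role $R$ for which there is one. Apply Lemma 5.5 to the set of open demands. By (a), $\mathcal I'\models\mathcal K$. No demand at $x$ is open, so by (b) all atoms of $\mathcal I'$ containing $x$ are over $F$.

Obtain $\mathcal J'$ from $\mathcal I'$ by replacing its atoms over $F$ with those of $\mathcal J$. By Lemma 5.3, $\mathcal J'\not\models\varphi$. Moreover, $\mathcal I'\ominus\mathcal J'$ consists of the atoms of $\mathcal I\ominus\mathcal J$ over $F$.

*Case 3.* Now $\varphi$ is $B(a)$ or $P(a,b)$, and $\mathcal J\models\mathcal T$. Let $F$ consist of $\mathsf C$ and one $R$-successor of $a$ in $\mathcal I$ for each role $R$ for which there is one. Let $\Omega$ contain all demands except those $(a,R)$ with $\mathcal J\not\models\exists R(a)$. The omitted demands are not open, and there are no functionality assertions. So Lemma 5.5 gives a model $\mathcal I'$ of $\mathcal K$.

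Obtain $\mathcal J'$ from $\mathcal I'$ by deleting the atoms over $F$ that contain $a$ and are not in $\mathcal J$. The deleted atoms lie in $\mathcal I\setminus\mathcal J$. It remains to check that $\mathcal J'\models\mathcal T\wedge\neg\varphi$.

Elements other than $a$ keep their basic concepts: those in $F$ have all required successors outside $F$, and the others lose no atoms.

We claim that $a$ is in a basic concept in $\mathcal J'$ iff it is so in both $\mathcal I$ and $\mathcal J$. For concept names this is clear. If $\exists R(a)$ holds in both, then $(a,R)\in\Omega$, so $a$ has an $R$-successor outside $F$. Conversely, consider an $R$-edge leaving $a$ in $\mathcal J'$. Either it lies in $\mathcal I\cap\mathcal J$, or it comes from some $(a,R_0)\in\Omega$ with $R_0\sqsubseteq^*R$. In both cases $\exists R(a)$ holds in $\mathcal I$ and in $\mathcal J$.

As $\mathcal I$ and $\mathcal J$ satisfy the concept inclusions, so does $\mathcal J'$. Between any two elements, the edges of $\mathcal J'$ are those of $\mathcal I'$ or those of $\mathcal I\cap\mathcal J$, so the role inclusions hold. Finally, if $\varphi=B(a)$, it fails by the claim. If $\varphi=P(a,b)$, this atom was absent or has been deleted. ∎

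### 5.3. Symbol-based Semantics

For $S\subseteq\Sigma$, let $\exists S.\theta$ be the second-order sentence that quantifies the symbols of $S$ in $\theta$. It says that $\theta$ can be made true by changing only symbols in $S$. This is *forgetting* in the sense of Lin and Reiter [9].

Write $S'<S$ for $S'\subsetneq S$ or for $|S'|<|S|$, according to the semantics. Let $\mathcal S$ be the family of sets $\mathit{sym}(\mathcal I,\mathcal J)$ of globally minimal pairs. Then $\mathit{Min}(\mathcal K,\tau)$ is defined under the global semantics by
$$\tau\wedge\bigvee_{S\in\mathcal S}\exists S.\mathcal K,\tag{1}$$
and under the local semantics by
$$\tau\wedge\bigvee_{S\subseteq\Sigma}\exists S.\Bigl(\mathcal K\wedge\bigwedge_{S'<S}\neg\exists S'.\tau\Bigr).\tag{2}$$
To see this, note that a minimal pair $(\mathcal I,\mathcal J)$ witnesses the disjunct for $S=\mathit{sym}(\mathcal I,\mathcal J)$. Conversely, a witness $\mathcal I$ for the disjunct $S$ satisfies $\mathit{sym}(\mathcal I,\mathcal J)\subseteq S$. The condition on $S$ then forces equality and minimality.

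Fix a finite set $\mathsf C$ of constants. A sentence is *flat* if it is built by connectives and first-order quantifiers from equalities, formulas $B(t)$ with $B$ a basic concept, and atoms $P(c,d)$ with $c,d\in\mathsf C$.

**Lemma 5.7.** *If $\theta$ is flat, then $\exists S.\theta$ is equivalent to a flat sentence.*

*Proof.* It suffices to remove one symbol. By a case distinction on the truth values of the finitely many ground role atoms, Theorem 2.2 applies to flat sentences, with the basic concepts read as unary predicates. This removes a concept name.

Now let $P$ be a role name. For $E\subseteq\mathsf C^2$, obtain $\theta_E$ from $\theta$ by replacing the basic concepts $\exists P$ and $\exists P^-$ with new unary predicates $Y$ and $Z$, and each $P(c,d)$ with the truth value of $(c,d)\in E$. Let $\rho_E(Y,Z)$ say that the relation
$$E\cup\bigl((Y\times Z)\setminus\mathsf C^2\bigr)$$
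has domain $Y$ and range $Z$. This is first-order in $Y$, $Z$, equality, and constants.

Any relation with domain $Y$, range $Z$, and restriction $E$ to $\mathsf C^2$ is contained in the displayed relation, which in that case is contained in $Y\times Z$. So $\rho_E$ holds iff such a relation exists. Therefore $\exists\{P\}.\theta$ is equivalent to $\bigvee_E\exists Y\exists Z\,(\rho_E\wedge\theta_E)$, and $Y$ and $Z$ can be removed like concept names. ∎

**Theorem 5.8.** *Let $z\in\{\subseteq,\#\}$.*

1. *In $\textit{DL-Lite}_{core}$, all results under $\mathbb G^s_z$ and $\mathbb L^s_z$ are FO-expressible.*
2. *In $\textit{DL-Lite}_{\mathcal{FR}}$, all results under $\mathbb G^s_z$ are PFO-expressible.*
3. *In $\textit{DL-Lite}_{\mathcal{FR}}$, all results of KB contraction under $\mathbb L^s_z$ are PFO-expressible.*

*Proof.* In $\textit{DL-Lite}_{core}$, both $\mathcal K$ and $\tau$ are flat. Applying Lemma 5.7 to (1) and (2), innermost quantifiers first, gives Claim 1. For Claim 2, replace the quantified symbols in (1) by auxiliary predicates.

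For Claim 3, we have $\tau=\neg\varphi$. By Lemma 5.3, $\mathcal I\models\exists S'.\neg\varphi$ iff $\mathcal I\ominus D\not\models\varphi$ for some star $D$ that uses only symbols from $S'$. By Lemma 5.4, this is first-order. The remaining quantifiers $\exists S$ in (2) again become auxiliary predicates. ∎

For the negative results we treat functionality and role inclusions together. Let $\mathcal T_0$ be one of the TBoxes
$$\mathcal T_{\mathcal F}=\{\exists P^-\sqsubseteq\exists P,\ \ \exists P\sqsubseteq W,\ \ (\mathsf{funct}\ P^-)\},\qquad\mathcal T_{\mathcal R}=\{\exists P^-\sqsubseteq\exists P,\ \ P\sqsubseteq W\}.$$
Here $W$ is a concept name in the first TBox and a role name in the second. Both TBoxes hold whenever $P$ is empty.

We write $w$ and $p$ for extensions of $W$ and $P$, and identify them with the corresponding sets of atoms. A *ray* for $w$ is a relation $p$ such that $w\cup p\models\mathcal T_0$ and the constant $a$ is in the domain of $p$ but not in its range.

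**Lemma 5.9.** *For either choice of $\mathcal T_0$, there are extensions $w_n$, $n\ge1$, and a set $\Gamma_0$ of sentences about $W$ and $a$ such that:*

*(a) $w_n\cup\{P(a,a)\}\models\mathcal T_0$, but $w_n$ has no ray;*

*(b) each finite subset of $\Gamma_0$ holds in $w_n$ for all large $n$;*

*(c) if $w\models\Gamma_0$ and $w\cup p\models\mathcal T_0$, then $w$ has a ray whose domain contains that of $p$. In particular, every model of $\Gamma_0$ has a ray.*

*Proof.* Every ray contains an infinite walk that starts at $a$ and never returns to it. Take distinct elements $d_0=a,d_1,d_2,\dots$

For $\mathcal T_{\mathcal F}$, let $w_n=\{d_0,\dots,d_n\}$. Let $\Gamma_0$ say that $W$ contains $a$ and has at least $m$ elements, for every $m$. The walk of a ray stays in $W$, and it cannot repeat an element because $P^-$ is functional. This gives (a), and (b) is clear. For (c), enumerate the countably infinite set $w$ without repetition, starting with $a$, and take the successor relation.

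For $\mathcal T_{\mathcal R}$, let $w_n=\{(a,a)\}\cup\{(d_i,d_{i+1})\mid i<n\}$. Let $\Gamma_0$ say that $a$ is the unique $W$-predecessor of $a$, that $W\setminus\{(a,a)\}$ is a partial function, and that this function can be applied $m$ times to $a$, for every $m$. Then (a) and (b) are clear. For (c), iterating the function yields an infinite walk from $a$. Its edges, together with $p\setminus\{(a,a)\}$, form the required ray. ∎

**Theorem 5.10.** *Consider TBox or ABox expansion or contraction under any symbol-based semantics. In each of $\textit{DL-Lite}_{\mathcal F}$ and $\textit{DL-Lite}_{\mathcal R}$, there is an instance whose result is not FO-expressible.*

*Proof.* Let
$$\mathcal K=\mathcal T_0\cup\{A\sqsubseteq\exists P,\ \ A\sqsubseteq\neg\exists P^-,\ \ C\sqsubseteq\neg\exists P,\ \ A(a)\}.$$
Choose $\mathcal N$, a set $S$ of symbols, and a set $G$ of atoms as follows.

| Task | $\mathcal N$ | $S$ | $G$ |
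|---|---|---|---|
| ABox expansion | $\{C(a)\}$ | $\{A,C,P\}$ | $\{C(a)\}$ |
| ABox contraction | $\{\exists P(a)\}$ | $\{A,P\}$ | $\emptyset$ |
| TBox expansion | $\{A\sqsubseteq\neg\exists P\}$ | $\{P\}$ | $\{A(a)\}$ |
| TBox contraction | $\{A\sqsubseteq\exists P\}$ | $\{P\}$ | $\{A(a)\}$ |

For every $w$, the interpretation $G\cup w$ satisfies the target but not $\mathcal K$. We claim that it is in the result $\mathcal M$ iff $w$ has a ray.

Suppose $p$ is a ray for $w$. Then $\{A(a)\}\cup w\cup p$ is a model of $\mathcal K$ that differs from $G\cup w$ exactly on $S$. In the ABox tasks, every pair differs on all of $S$, as one sees at the element $a$. In the TBox tasks, every pair differs on at least one symbol. So our pair is globally minimal for both orders, and $G\cup w\in\mathcal M$.

Conversely, suppose $(\mathcal I,G\cup w)$ is locally minimal. Its components differ on every symbol of $S$. On the other hand, resetting just the symbols of $S$ to their extensions in $G$ already turns $\mathcal I$ into a model of the target. By minimality, the components differ exactly on $S$. Hence $W^{\mathcal I}=w$, and $P^{\mathcal I}$ is a ray for $w$.

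Let $\Gamma$ consist of $\Gamma_0$ and a sentence saying that the atoms with symbols other than $W$ are exactly those in $G$. By Lemma 5.9 and the claim, each finite subset of $\Gamma$ has a model $G\cup w_n$ outside $\mathcal M$, while all models of $\Gamma$ are in $\mathcal M$. Apply Lemma 2.1(b) to the complement of $\mathcal M$. ∎

A local semantics can also test for the *absence* of a ray. In the next construction, a fact may be given up only if no ray offers a cheaper way to meet the target.

**Theorem 5.11.** *Consider ABox expansion, ABox contraction, or TBox expansion under $\mathbb L^s_\subseteq$ or $\mathbb L^s_\#$. In each of $\textit{DL-Lite}_{\mathcal F}$ and $\textit{DL-Lite}_{\mathcal R}$, there is an instance whose result is not PFO-expressible.*

*Proof.* Let $\mathcal T_2=\mathcal T_0\cup\{A\sqsubseteq\exists P\}$ and $\mathcal K=\mathcal T_2\cup\{A(a),P(a,a)\}\cup\mathcal E$, with the following data.

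| Task | $\mathcal E$ | $\mathcal N$ | $S$ | $G$ |
|---|---|---|---|---|
| ABox expansion | $\{C\sqsubseteq\neg\exists P^-\}$ | $\{C(a)\}$ | $\{C,P\}$ | $\{C(a)\}$ |
| ABox contraction | $\emptyset$ | $\{\exists P^-(a)\}$ | $\{P\}$ | $\emptyset$ |
| TBox expansion | $\{C(a),C'(a)\}$ | $\mathcal T_2\cup\{C\sqsubseteq\neg\exists P^-,\ C'\sqsubseteq\neg\exists P^-\}$ | $\{P\}$ | $\{C(a),C'(a)\}$ |

Let $S^+=S\cup\{A\}$, and let $\mathcal M$ be the result. Again, each $G\cup w$ satisfies the target but not $\mathcal K$.

*Step 1: $G\cup w_n\in\mathcal M$.* Let $\mathcal I_n$ consist of $w_n$ and the ABox of $\mathcal K$. By Lemma 5.9(a), it is a model of $\mathcal K$. It differs from $G\cup w_n$ exactly on $S^+$.

Suppose a model $\mathcal J'$ of the target is strictly closer to $\mathcal I_n$. Under either order, $|\mathit{sym}(\mathcal I_n,\mathcal J')|\le|S|$. In the ABox tasks, every pair differs on all of $S$. In the TBox task, $P(a,a)$ conflicts with both $C(a)$ and $C'(a)$, so the only single symbol whose change can suffice is $P$.

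In all cases, therefore, $\mathit{sym}(\mathcal I_n,\mathcal J')=S$. Thus $A(a)\in\mathcal J'$ and $W^{\mathcal J'}=w_n$, and the target forces $a$ to have a $P$-successor but no $P$-predecessor. So $P^{\mathcal J'}$ is a ray for $w_n$, contradicting Lemma 5.9(a).

*Step 2: $G\cup w\notin\mathcal M$ if $w\models\Gamma_0$.* Suppose $(\mathcal I,G\cup w)$ is locally minimal. Its components differ on every symbol of $S^+$. Resetting just these symbols to their extensions in $G$ turns $\mathcal I$ into a model of the target. So the components differ exactly on $S^+$, and $W^{\mathcal I}=w$.

By Lemma 5.9(c), $w$ has a ray $p$ whose domain contains that of $P^{\mathcal I}$, and hence contains $A^{\mathcal I}$. Then
$$\mathcal J'=G\cup w\cup p\cup\{A(u)\mid u\in A^{\mathcal I}\}$$
satisfies the target and differs from $\mathcal I$ only on $S$. This contradicts minimality.

Lemma 2.1(b), with $\Gamma$ formed from $\Gamma_0$ and $G$ as in the previous proof, gives the claim. ∎

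### 5.4. The Classification

We can now state our main result.

**Theorem 5.12.** *For the operators of Section 3, Table 1 is correct for each of the eight semantics, each of the four dialects, and each of ABox, TBox, and KB expansion and contraction.*

*Proof.* Positive results pass to smaller dialects and from KB evolution to TBox evolution. Negative results pass in the opposite directions. With this, the row for $\mathbb L^a_\#$ and $\mathbb G^a_\#$ follows from Theorem 5.1. The rows for $\mathbb L^a_\subseteq$ and $\mathbb G^a_\subseteq$ follow from Theorems 5.2 and 5.6. In the symbol-based rows, Theorem 5.8 gives the positive claims, Theorem 5.10 shows that no entry PFO can be improved to FO, and Theorem 5.11 gives the entries "neither". ∎

**Corollary 5.13.** *No DL whose KBs translate into first-order sentences can express all ABox expansions, or all TBox expansions, of $\textit{DL-Lite}_{core}$ KBs under $\mathbb L^a_\subseteq$ or under $\mathbb G^a_\subseteq$, even with auxiliary concept and role names.*

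*Proof.* The translation of such a KB would express the result projectively, contrary to Theorem 5.2. ∎

## 6. Related Work

### 6.1. Evolution in Propositional Logic

The four atom-based semantics extend the operators of Winslett [12], Forbus [13], Satoh [14], and Dalal [15]. Our definition of global minimality under inclusion is Satoh's. Over a finite propositional vocabulary every set of interpretations is definable, so the distinctions of Table 1 do not arise there.

### 6.2. Evolution of Description Logic KBs

The closest work is [1], from which we take the framework and the questions. De Giacomo et al. [5] had earlier shown that instance-level update and erasure lead outside DL-Lite. Kharlamov, Zheleznyakov, and Calvanese [3] analysed the causes of inexpressibility in DL-Lite for ABox evolution and identified a fragment that is closed under several MBAs. Qi et al. [6] computed approximations of model-based revisions. Theorem 4.2 belongs to this line of work, and its purpose is to complete and correct the table of [1].

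Kharlamov and Zheleznyakov [4] proposed *prototypes* as a means to capture evolution under Winslett's semantics in two-variable first-order logic. Corollary 5.13 shows that, under the definitions of [1], no such construction can be exact on all of $\textit{DL-Lite}_{core}$.

The idea of allowing auxiliary symbols in the result comes from the projective updates of Liu et al. [7]. They study ABox updates in expressive DLs and obtain closure by adding suitable constructors.

### 6.3. Forgetting and Circumscription

Lin and Reiter [9] described forgetting a predicate by second-order quantification and observed that it need not be first-order. Reducing a DL-Lite role to its domain and range is a known technique, used for model inseparability by Kontchakov, Wolter, and Zakharyaschev [10]. Lemma 5.7 adapts it to sentences with ground role atoms.

It is also well known that minimisation can define reachability, and that first-order definability of circumscription is tied to boundedness; see Kolaitis and Papadimitriou [11]. The work in Theorem 5.2 lies in obtaining reachability from $\textit{DL-Lite}_{core}$ inclusions when all symbols may change and, in the global case, the old model may change as well.

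## 7. Conclusions and Future Work

The eight model-based semantics behave almost identically when the result must be a DL-Lite KB, but differ widely once first-order logic is available. Counting atoms, with infinite distances counted as $\aleph_0$, never leads beyond first-order logic. Comparing sets of atoms does so already for expansion in $\textit{DL-Lite}_{core}$, and auxiliary predicates do not help. For the symbol-based semantics, the boundary lies between $\textit{DL-Lite}_{core}$ and its extensions by functionality or role inclusions.

Several questions remain. Our positive results show that a defining sentence exists, but they neither bound its size nor place it in a decidable fragment. For $\mathbb L^a_\#$, we also give no procedure for deciding which of the two cases in the proof of Theorem 5.1 applies. Finally, all counterexamples in Section 5 use cyclic inclusions such as $\exists P^-\sqsubseteq\exists P$, and we do not know how Table 1 changes for acyclic TBoxes.
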